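# A short proof of the convergence theorems for the inertial proximal-gradient algorithm with dry friction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In a real Hilbert space, Adly and Attouch introduced an inertial proximal-gradient algorithm for a function $f$ that is bounded below and has an $L$-Lipschitz gradient. It is damped by a viscous coefficient $\gamma$ and by a convex dry friction potential $\phi$. We give a short, self-contained proof of their main results, with their constants and their step condition $hL\le 2\gamma$. The iterates have finite length, and their limit satisfies $-\nabla f(x_\infty)\in\partial\phi(0)$. If this vector is interior to $\partial\phi(0)$, the iterates are eventually constant. We keep the original energy estimate, and replace the three subsequent arguments for geometric and finite convergence by one line about the friction force, in the spirit of Rockafellar's finite termination theorem. That line uses no convergence rate, thresholding lemma or compactness.

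Mathematics Subject Classifications: 37N40, 34A60, 65K05, 70F40.

Key words and phrases: inertial methods; proximal-gradient algorithms; dry friction; finite length; finite convergence.

## 1 Introduction and preliminary results

Let $\mathcal H$ be a real Hilbert space, and let $B(a,\rho)$ denote the closed ball with center $a$ and radius $\rho$. The objective $f:\mathcal H\to\mathbb R$ is of class $\mathcal C^1$, is bounded below, and has an $L$-Lipschitz gradient. It need not be convex. The algorithm studied here comes from the heavy ball system with dry friction

$$\text{(HBDF)}\qquad \ddot x(t)+\gamma\dot x(t)+\partial\phi(\dot x(t))+\nabla f(x(t))\ni0 .$$

Here $\gamma>0$, and for some $r>0$ the friction potential satisfies

$$(\mathrm{DF})_r\qquad \phi:\mathcal H\to\mathbb R\ \text{ is convex and continuous},\qquad \min\phi=\phi(0)=0,\qquad B(0,r)\subset\partial\phi(0).$$

The basic example is $\phi=r\|\cdot\|$. Given a step $h>0$ and $x_0,x_1\in\mathcal H$, Adly and Attouch [2] define, for $k\geq 1$,

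$$\text{(IPGDF)}\qquad x_{k+1}=x_k+h\operatorname{prox}_{\frac{h}{1+h\gamma}\phi}\left(\frac{x_k-x_{k-1}}{h(1+h\gamma)}-\frac{h}{1+h\gamma}\nabla f(x_k)\right),$$

where $\operatorname{prox}_{\lambda\phi}(y)$ is the unique $v$ such that $(y-v)/\lambda\in\partial\phi(v)$.

Their main results are Theorems 2.1 and 2.2 of [2]; see also the journal article [4]. For $hL\le2\gamma$, an energy estimate gives finite length, and hence a limit $x_\infty$. They then study the interior condition

$$-\nabla f(x_\infty)\in\operatorname{int}\partial\phi(0) \tag{1.1}$$

by three separate arguments.

a) A second energy estimate, valid near $x_\infty$, gives geometric convergence under (1.1).

b) A thresholding lemma for the proximal mapping, with a bound on the norm of its argument, gives finite convergence under the stronger condition $\|\nabla f(x_\infty)\|<r$.

c) Compactness of the unit sphere gives finite convergence under (1.1) when $\dim\mathcal H<\infty$ [2, Remark 2.1].

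We replace all three by one observation. The velocity $v_k$ tends to zero, and the friction force $\xi_k\in\partial\phi(v_k)$ tends to $-\nabla f(x_\infty)$. Under (1.1), the sum $\xi_k+v_k$ therefore ends up in $\partial\phi(0)$, and monotonicity of $\partial\phi$ gives $\|v_k\|^2\le0$. The geometric bounds stated in [2] become a corollary. The finite length argument remains that of [2], in condensed form.

Finite-time stabilization by dry friction was studied by Adly, Attouch and Cabot [5], and finite convergence of an inertial proximal method by Baji and Cabot [6]. Hessian-driven damping is added in [3], and nonconvex friction potentials are considered in [8]. The principle behind our observation is that the inverse of a monotone operator $T$ is constant on the interior of any value $T(a)$. Rockafellar used it to prove finite termination of the proximal point algorithm [9, Theorem 3]; see also Ferris [7].

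The closest recent work is by Adly [1]. He obtains finite convergence in Hilbert space under the interior condition, for a scheme whose gradient is evaluated at a shifted point. We therefore claim no priority for that conclusion. He uses an energy adapted to the shift and, in continuous time, integrates a decay inequality for the speed [1, Theorem 2.12]. Our main proof needs no such inequality. Our comparison of proofs is with [2] and with that theorem. We have not examined the discrete stopping proofs in [1, Section 4.3] or in [3, 4], and cannot exclude some overlap with them.

We use two standard inequalities.

**Lemma 1.1** *For all $x,d\in\mathcal H$,*

$$f(x+d)-f(x)\le\langle\nabla f(x),d\rangle+\tfrac L2\|d\|^2. \tag{1.2}$$

*For all $v\in\mathcal H$, $\xi\in\partial\phi(v)$ and $z\in\partial\phi(0)$,*

$$\langle z,v\rangle\le\langle\xi,v\rangle. \tag{1.3}$$

**Proof.** For (1.2), integrate $\langle\nabla f(x+td),d\rangle\le\langle\nabla f(x),d\rangle+Lt\|d\|^2$ over $t\in[0,1]$. For (1.3), the definition of a subgradient gives $\langle z,v\rangle\le\phi(v)-\phi(0)\le\langle\xi,v\rangle$. ■

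Section 2.1 contains the complete proof of both theorems of [2]. The rest is supplementary: Section 2.2 bounds the stopping index, Section 2.3 gives an example, and Section 3 treats errors and other discretizations.

## 2 The inertial proximal-gradient algorithm with dry friction

Set $v_k:=\frac1h(x_{k+1}-x_k)$ for $k\ge0$. By the definition of the proximal mapping, (IPGDF) says that, for $k\ge1$,

$$\xi_k:=-\nabla f(x_k)-\gamma v_k-\tfrac1h(v_k-v_{k-1})\ \in\ \partial\phi(v_k). \tag{2.1}$$

We call $\xi_k$ the friction force. As in [2], the energy is

$$E_k:=\tfrac12\|v_{k-1}\|^2+f(x_k)-\inf_{\mathcal H}f\ \ge 0 .$$

### 2.1 Convergence: finite length and finite convergence

**Theorem 2.1** *Let $f:\mathcal H\to\mathbb R$ be a $\mathcal C^1$ function, bounded below, with $L$-Lipschitz gradient. Let $\phi$ satisfy $(\mathrm{DF})_r$, and let $h,\gamma>0$ satisfy $hL\le2\gamma$. Every sequence $(x_k)$ generated by* (IPGDF) *has the following properties.*

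*(i) It converges strongly to some $x_\infty$, and*

$$\sum_{k=1}^\infty\|x_{k+1}-x_k\|\le\frac{E_1}{r},\qquad \sum_{k=1}^\infty\|x_{k+1}-2x_k+x_{k-1}\|^2\le2h^2E_1 .$$

*(ii) $-\nabla f(x_\infty)\in\partial\phi(0)$.*

*(iii) If $-\nabla f(x_\infty)\in\operatorname{int}\partial\phi(0)$, then $x_k=x_\infty$ for all large $k$.*

**Proof.** (i) Use (1.2) with $d=hv_k$, then $hL\le2\gamma$, then (2.1):

$$f(x_{k+1})-f(x_k)\le h\langle\nabla f(x_k)+\gamma v_k,v_k\rangle=-h\langle\xi_k,v_k\rangle-\langle v_k-v_{k-1},v_k\rangle .$$

The last scalar product equals $\frac12\left(\|v_k\|^2-\|v_{k-1}\|^2+\|v_k-v_{k-1}\|^2\right)$. Taking the supremum over $z\in B(0,r)$ in (1.3) gives $\langle\xi_k,v_k\rangle\ge r\|v_k\|$. Hence

$$hr\|v_k\|+\tfrac12\|v_k-v_{k-1}\|^2\le E_k-E_{k+1}. \tag{2.2}$$

Summing over $k\ge1$ gives both bounds. By the first, $(x_k)$ is a Cauchy sequence.

(ii) By (i), $v_k\to0$. So (2.1) gives $\xi_k\to-\nabla f(x_\infty)$ strongly. For every $w\in\mathcal H$,

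$$\langle\xi_k,w-v_k\rangle\le\phi(w)-\phi(v_k)\le\phi(w).$$

In the limit, $\langle-\nabla f(x_\infty),w\rangle\le\phi(w)$. Since $\phi(0)=0$, this is (ii).

(iii) The vectors $\xi_k+v_k$ also tend to $-\nabla f(x_\infty)$, so they belong to $\partial\phi(0)$ for all large $k$. For these $k$, (1.3) with $z=\xi_k+v_k$ reads

$$\langle\xi_k+v_k,v_k\rangle\le\langle\xi_k,v_k\rangle,$$

that is, $v_k=0$. ■

Items (i) and (ii) are Theorem 2.1 of [2]. Item (iii) implies Theorem 2.2 of [2], which is the following statement.

**Corollary 2.1** *Under the assumptions of Theorem 2.1, set $q:=(1+2h\gamma)^{-1/2}$.*

*(i) If (1.1) holds, there is $k_0$ such that, for all $k\ge k_0$,*

$$\|x_{k+1}-x_k\|\le q^k\|x_1-x_0\|,\qquad \|x_k-x_\infty\|\le\frac{q^k}{1-q}\|x_1-x_0\|. \tag{2.3}$$

*(ii) If $\|\nabla f(x_\infty)\|<r$, the sequence is finitely convergent, and $x_k=x_\infty$ whenever $k\ge k_0$ and*

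$$\Big(\frac1{h^2}+L\frac{q}{1-q}\Big)q^{k-1}\|x_1-x_0\|\le r-\|\nabla f(x_\infty)\| .$$

**Proof.** Since $B(0,r)\subset\partial\phi(0)$, the hypothesis of (ii) implies (1.1). In both cases, Theorem 2.1(iii) gives $k_0$ such that $x_k=x_\infty$ for all $k\ge k_0$. All the assertions hold with this $k_0$. ■

**Remark 2.1** Choosing $k_0$ as a stopping index cannot be avoided in general. When $x_0=x_1$, the bounds (2.3) say precisely that the sequence is constant from $k_0$ on. The proof in [2] establishes a contraction only for $k\ge k_0$, but its formula (2.17) iterates that contraction back to the initial data. Section 2.3 shows that (2.3) can fail for the index chosen there. The proof above establishes the statement as printed.

### 2.2 Convergence rate: estimates of the stopping index

One can also read Theorem 2.2 of [2] quantitatively, counting iterations from the moment when $-\nabla f(x_k)$ stays uniformly inside $\partial\phi(0)$. This version follows from (1.3) with one more choice of $z$, and the ratio improves to

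$$\theta:=\frac1{1+h\gamma}<q .$$

**Proposition 2.1** *Under the assumptions of Theorem 2.1, suppose that $m\ge0$ and $\varepsilon>0$ satisfy*

$$B(-\nabla f(x_k),\varepsilon)\subset\partial\phi(0)\qquad\text{for all }k>m .$$

*Such a pair exists under (1.1). Set $D:=\|x_{m+1}-x_m\|$.*

*(i) For all $n\ge0$, $\ \|x_{m+n+1}-x_{m+n}\|\le\theta^nD$ and $\|x_{m+n}-x_\infty\|\le\frac{\theta^n}{1-\theta}D$.*

*(ii) If $(1+h\gamma)^n\ge1+\frac{\gamma D}{h\varepsilon}$, then $x_{m+n}=x_\infty$.*

*(iii) If $n\ge1$ and $\left(\frac1{h^2}+L\frac{\theta}{1-\theta}\right)\theta^{n-1}D\le r-\|\nabla f(x_\infty)\|$, then $x_{m+n}=x_\infty$.*

*In particular, (i) and (iii) hold with $q$ in place of $\theta$.*

**Proof.** The existence of $m$ and $\varepsilon$ under (1.1) follows from $\nabla f(x_k)\to\nabla f(x_\infty)$. After shifting the index, we may assume $m=0$.

Let $k\ge1$ and $v_k\ne0$. Taking $z=-\nabla f(x_k)+\varepsilon v_k/\|v_k\|$ in (1.3) and using (2.1), we get

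$$h\varepsilon\|v_k\|\le\langle v_{k-1},v_k\rangle-(1+h\gamma)\|v_k\|^2 .$$

By the Cauchy–Schwarz inequality,

$$(1+h\gamma)\|v_k\|+h\varepsilon\le\|v_{k-1}\|. \tag{2.4}$$

(i) It follows that $\|v_k\|\le\theta\|v_{k-1}\|$ for every $k\geq 1$. Iterate this bound, then sum the geometric series.

(ii) If $v_k\ne0$, then (2.4) shows successively that $v_{k-1},\dots,v_0$ are nonzero. For $1\le j\le k$, we can thus write (2.4) as

$$(1+h\gamma)(\gamma\|v_j\|+\varepsilon)\le\gamma\|v_{j-1}\|+\varepsilon .$$

Hence $(1+h\gamma)^k\varepsilon<\gamma D/h+\varepsilon$, which forces $k<n$.

(iii) For $k\ge n$, item (i) and the hypothesis give

$$\|\nabla f(x_k)\|+\tfrac1h\|v_{k-1}\|\le\|\nabla f(x_\infty)\|+L\frac{\theta^n}{1-\theta}D+\frac{\theta^{n-1}}{h^2}D\le r .$$

If $v_k\neq0$, the derivation of (2.4) therefore applies with $\|v_{k-1}\|/h$ in place of $\varepsilon$. It gives $\|v_k\|\le0$, a contradiction. ■

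Item (ii) is the discrete counterpart of Adly's bound on the stopping time [1, Theorem 2.12]. Like the estimates in [2], it does not bound the entry index $m$.

### 2.3 An example

We use the model of [2, Section 2.4]: $\mathcal H=\mathbb R$, $f(x)=\frac12x^2$, $\phi=|\cdot|$, $h=1$ and $x_0=x_1=2$. The algorithm becomes

$$x_{k+1}=x_k-\frac{\operatorname{sign}(x_{k-1})}{1+\gamma}\,\big(|x_{k-1}|-1\big)_+ .$$

For $\gamma=3$, Adly and Attouch find $x_k=1+(k+1)2^{-k}$. This sequence never stops, and $-f'(x_\infty)=-1$ lies on the boundary of $\partial\phi(0)=[-1,1]$. So the hypothesis of Theorem 2.1(iii) cannot be dropped.

Now take $\gamma=\frac12$, so that $hL=2\gamma$. The iterates are

$$x_2=\tfrac43,\qquad x_3=\tfrac23,\qquad x_k=\tfrac49\quad(k\ge4).$$

The construction in the proof of [2, Theorem 2.2] allows $\varepsilon=\frac14$ and $k_0=3$. Yet $|x_4-x_3|>0=q^3|x_1-x_0|$, as announced in Remark 2.1. Proposition 2.1(ii) applies with $m=2$, $\varepsilon=\frac13$, $D=\frac23$ and $n=2$, and gives the exact stopping index $4$.

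## 3 Errors, other discretizations

The proofs of Theorem 2.1(ii) and (iii) use the algorithm only through the limit of the friction force. They therefore cover the more general scheme

$$\tfrac1h(v_k-v_{k-1})+a_kv_k+b_kv_{k-1}+\partial\phi(v_k)+\nabla f(x_k+c_kv_{k-1})\ni e_k, \tag{3.1}$$

where again $v_k=\frac1h(x_{k+1}-x_k)$ with $h>0$.

**Proposition 3.1** *Let $f$ be $\mathcal C^1$ and let $\phi$ satisfy $(\mathrm{DF})_r$. Let $(a_k)$, $(b_k)$, $(c_k)$ be bounded real sequences, and let $\|e_k\|\to0$. Suppose that a solution $(x_k)$ of (3.1) converges strongly to $x_\infty$. Then $-\nabla f(x_\infty)\in\partial\phi(0)$. If (1.1) holds, then $x_k=x_\infty$ for all large $k$.*

**Proof.** We have $v_k\to0$, so the element $\xi_k\in\partial\phi(v_k)$ selected by (3.1) tends strongly to $-\nabla f(x_\infty)$. The proofs of Theorem 2.1(ii) and (iii) now apply unchanged. ■

The perturbed algorithm of [2, Section 3] is the case $a_k=\gamma$, $b_k=c_k=0$. Under the assumptions of Theorem 2.1, its convergence is automatic. Indeed, (2.2) holds with $r-\|e_k\|$ in place of $r$, and $r-\|e_k\|\ge r/2$ for large $k$.

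The variant of [2, Section 2.5] and the Nesterov-type methods of [2, Section 4] also have the form (3.1). For them, Proposition 3.1 gives finite convergence under (1.1) whenever the iterates converge strongly.

## 4 Conclusion, perspective

Both main theorems of [2] follow from one energy estimate and the limit of the friction force. Dry friction enters through the choice of $z$ in (1.3): a vector of $B(0,r)$ gives finite length, and under (1.1) the vector $\xi_k+v_k$ gives finite convergence. For the schemes with vanishing viscosity in [2, Section 4.3], Proposition 3.1 reduces finite convergence under (1.1) to strong convergence of the iterates, which we do not prove here.
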